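\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage[numbers]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\X}{\mathbf{X}}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\MXS}{\mathrm{MXS}}
\newcommand{\Release}{\textnormal{\textsc{Release}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{A Short Route to MXS and EFL\\ for Restricted MMS-Feasible Valuations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When goods are indivisible, both proportionality and envy-freeness have to be relaxed. The minimum EFX share (MXS) relaxes the former, and envy-freeness up to one less-preferred good (EFL) relaxes the latter. Ashuri and Gkatzelis proved that a single allocation can satisfy both whenever the valuations are monotone and restricted MMS-feasible, a class that contains the additive valuations. Later proofs use the lone-divider method and a matching argument.

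We give a short, self-contained, constructive proof of their theorem that uses neither. In a partial EFX allocation, one agent returns her bundle to the pool of unallocated goods, and the agents then exchange their bundles for minimal envied subsets of the pool. Either this produces a Pareto improvement, or it shows that the agent already had her minimum EFX share. Envy cycle elimination allocates the remaining goods. For the same class of valuations, the proof shows that every partial EFX allocation is weakly Pareto dominated by a complete allocation that is MXS and EFL.
\end{abstract}

\section{Introduction}

An agent can judge an allocation by comparing her bundle with a share of the whole, as in proportionality, or with the bundles of the others, as in envy-freeness. Two agents and one valuable indivisible good are enough to make both requirements impossible. It is therefore natural to relax them, and to ask for one allocation that meets a relaxation of each kind.

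On the side of envy, EF1 asks that any envy toward a bundle vanish when some good is removed from it \citep{LMMS04,B11}, and EFX asks this of every good in the bundle \citep{CKMPSW19}. Between them lies EFL, due to \citet{BBKN18}. It strengthens EF1 by requiring that the removed good not be envied either, unless it is the only good in the bundle.

On the side of shares, the maximin share (MMS) of \citet{B11} cannot always be guaranteed \citep{KPW18}. \citet{CGRSV23} proposed the minimum EFX share (MXS), the least value that an agent can have in an allocation that is EFX from her own point of view. \citet{AG24} showed that MXS and EFL are compatible for monotone, restricted MMS-feasible valuations. Their algorithm rebalances partitions with more and more bundles, and its termination rests on a dominance order on sets of envy chains and on several interlocking invariants.

\paragraph{Our Results}
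We prove the guarantee of \citet{AG24}, under the same assumptions and definitions, with a different algorithm (Theorem~\ref{thm:main}). It is built on one step. Given a partial EFX allocation, agent $i$ puts her bundle into the pool but remembers its value. The agents then take minimal envied subsets of the pool in exchange for their bundles, and $i$ has priority. If $i$ ever takes a set, we have a Pareto improvement. If she never does, then the goods that passed through the pool have been split into bundles that she does not envy, and a greedy argument shows that she already had her MXS.

The proof invokes no outside theorem, and its only potential is the sum of the agents' values. It also gives somewhat more (Section~\ref{sec:implications}). For monotone, restricted MMS-feasible valuations, \emph{every} partial EFX allocation that is Pareto optimal among partial EFX allocations is MXS, and the algorithm takes pseudo-polynomial time with value queries if the values are integers. For additive valuations, MXS and EFL can be combined with half of the optimal Nash welfare.

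\subsection*{Other Related Work}

The simplest earlier proof that we know is due to \citet{F25}; see also \citet{AFMMR26}. It builds on work of Akrami and Rathi \citep{AR25a,AR25b} and has three parts. First, it defines the residual maximin share (RMMS) and shows that it is at least the MXS, a fact that goes back to the existence of EFX partitions for identical valuations \citep{PR20}. Second, it runs a lone-divider procedure. An agent who has not yet been served divides the pool into bundles worth her RMMS, and these are trimmed. Then either a served agent improves, or a matching obtained from Hall's theorem serves more agents with bundles that all the remaining agents reject. Third, it completes the resulting partial allocation. We keep the standard completion step and replace the first two parts by the step described above. This removes the auxiliary share, the EFX partitions, the divider, and the matching. In return for these tools, the RMMS proof covers all monotone valuations and a larger share, which ours does not (see Section~\ref{sec:valuations}). For additive valuations, \citet{AAM26} give a pseudo-polynomial version of the lone-divider approach that also approximates the AnyPrice share.

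Several of our ingredients are borrowed. Exchanging a bundle for a minimal envied subset of the pool is rule $U_1$ of \citet{CKMS21}. Envy cycle elimination is due to \citet{LMMS04}, and its use for EFL follows \citep{BBKN18,F25}. Applying restricted MMS-feasibility to two partitions after setting aside their common bundles is an idea from Section~6 of \citep{AG24}. What is new, as far as we know, is to run the exchange rule after an agent has released her bundle, and to read a failed run as a certificate of MXS.

\section{Preliminaries}

There is a set $N=\{1,\dots,n\}$ of agents and a set $M$ of $m$ goods. Agent $i$ has a valuation $v_i:2^M\to\mathbb{R}_{\ge0}$. The bundles of a partition are allowed to be empty.

\paragraph{Types of Valuations.}
All valuations are \emph{monotone}: $v_i(S)\le v_i(T)$ whenever $S\subseteq T$.

\begin{definition}[\citep{AG24}]\label{def:rmf}
A valuation $v$ is \emph{restricted MMS-feasible} if, for every $Q\subseteq M$ and $k\ge1$, any two partitions $(Y_1,\dots,Y_k)$ and $(Z_1,\dots,Z_k)$ of $Q$ satisfy $\min_\ell v(Z_\ell)\le\max_\ell v(Y_\ell)$.
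\end{definition}

Additive valuations qualify, because $v(Q)/k$ lies between the two sides. So do budget-additive and unit-demand valuations \citep{AG24}.

\paragraph{Allocations.}
A \emph{partial allocation} $\X=(X_1,\dots,X_n)$ consists of disjoint subsets of $M$, and it is an \emph{allocation} if they cover $M$. We say that $\Y$ \emph{dominates} $\X$ if $v_i(Y_i)\ge v_i(X_i)$ for all $i$, and that it does so \emph{strictly} if, in addition, one of these inequalities is strict.

\paragraph{EFX, EFL, and MXS.}
Agent $i$ \emph{envies} a set $S$ in $\X$ if $v_i(S)>v_i(X_i)$. A set is \emph{envied} if some agent envies it. A partial allocation $\X$ is
\begin{itemize}
\item \emph{EFX for $i$} if $i$ envies no proper subset of any $X_j$. By monotonicity, this is the usual condition that $v_i(X_j\setminus\{g\})\le v_i(X_i)$ for all $j\neq i$ and all $g\in X_j$;
\item \emph{EFL for $i$} if every $X_j$ with $|X_j|\ge2$ has a good $g$ such that $i$ envies neither $X_j\setminus\{g\}$ nor $\{g\}$;
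\item \emph{MXS for $i$} if $v_i(X_i)\ge\MXS_i$, where $\MXS_i$ is the minimum of $v_i(Z_i)$ over all allocations $\Z$ of $M$ that are EFX for $i$.
\end{itemize}
We drop ``for $i$'' when the condition holds for every agent.

\section{An Algorithm for MXS+EFL Allocations}

\begin{theorem}\label{thm:main}
Suppose that every valuation is monotone and restricted MMS-feasible. Started from any partial EFX allocation, such as $(\emptyset,\dots,\emptyset)$, Algorithm~\ref{alg:main} terminates with an allocation that is both MXS and EFL and dominates the starting one.
\end{theorem}

\textbf{Phase 1} improves a partial EFX allocation $\X$ by calls to $\Release(\X,i)$, and it ends once a call for each agent has failed on the same $\X$. A call works on a copy $\Y$ of $\X$, which is discarded if the call fails. Within the call, every agent $j$ measures envy against $Y_j$. In particular, agent $i$ keeps $Y_i=X_i$ as her benchmark, although its goods go into the pool $P$ and others may take them.

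\textbf{Phase 2} hands out the remaining goods by envy cycle elimination. An \emph{envy cycle} is a cyclic sequence of distinct agents, each of whom envies the bundle of the next. \emph{Rotating} the cycle gives each of them that bundle. All unspecified choices in either phase are arbitrary.

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{a partial EFX allocation $\X$}
\While(\tcp*[f]{Phase 1}){$\Release(\X,i)$ succeeds for some agent $i$}{
  replace $\X$ by the output of that call\;
}
\ForEach(\tcp*[f]{Phase 2}){unallocated good $g$}{
  \lWhile{every bundle of $\X$ is envied}{rotate an envy cycle}
  add $g$ to a bundle that is not envied\;
}
\Return $\X$\;
\caption{MXS+EFL}\label{alg:main}
\end{algorithm}

\medskip
\begin{algorithm}[H]
\DontPrintSemicolon
\KwIn{a partial EFX allocation $\X$ and an agent $i$}
$\Y\gets\X$ \ and \ $P\gets M\setminus\bigcup_{j\ne i}X_j$\;
\While{$P$ is envied}{
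  let $S$ be an inclusion-minimal envied subset of $P$\;
  \lIf{$i$ envies $S$}{set $Y_i\gets S$ and \textbf{succeed} with output $\Y$}
  let $j$ be an agent who envies $S$\;
  $P\gets(P\setminus S)\cup Y_j$, \ then \ $Y_j\gets S$\tcp*{agent $j$ swaps}
}
\textbf{fail}\;
\caption{\textsc{Release}}\label{alg:release}
\end{algorithm}
\medskip

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Lemma~\ref{lem:success}, each iteration of Phase 1 terminates, keeps $\X$ a partial EFX allocation, and replaces it by one that strictly dominates it. There are finitely many partial allocations, so Phase 1 ends. By Lemma~\ref{lem:failure}, $\X$ is then MXS and no single unallocated good is envied. By Lemma~\ref{lem:complete}, Phase 2 returns an EFL allocation that dominates $\X$, and this allocation is therefore MXS as well.
\end{proof}

\section{Analysis of Phase 1}

Fix a partial EFX allocation $\X$ and an agent $i$.

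\begin{lemma}\label{lem:success}
$\Release(\X,i)$ terminates. If it succeeds, its output is a partial EFX allocation that strictly dominates $\X$.
\end{lemma}

\begin{proof}
Each update of $\Y$ strictly raises one value $v_j(Y_j)$ and changes no other. Hence there are finitely many updates, and a set that is not envied never becomes envied. Each $Y_j$ either equals $X_j$ or was a minimal envied set when it was assigned, so none of its proper subsets is envied. Throughout the loop, $P$ and the bundles $Y_j$ with $j\ne i$ partition $M$. On success, the new $Y_i\subseteq P$ is thus disjoint from the other bundles, and $v_i(Y_i)>v_i(X_i)$.
\end{proof}

\begin{lemma}\label{lem:failure}
Suppose that $v_i$ is restricted MMS-feasible and that $\Release(\X,i)$ fails. Then $v_i(X_i)\ge\MXS_i$, and $v_i(X_i)\ge v_i(\{g\})$ for every good $g$ that is unallocated in $\X$.
\end{lemma}

\begin{proof}
Let $u=v_i(X_i)$, let $J\subseteq N\setminus\{i\}$ be the set of agents who swapped at least once, and let
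\[
Q=M\setminus\bigcup_{j\notin J\cup\{i\}}X_j .
\]
This set contains $X_i$ and all goods that are unallocated in $\X$. When the call fails, $Q$ is partitioned into $P$ and the bundles $Y_j$ with $j\in J$. Agent $i$ values each of these $|J|+1$ sets at most $u$, since the loop has stopped and she declined every set that was taken. Monotonicity gives the second claim, and Definition~\ref{def:rmf} gives:
\begin{equation}\label{eq:key}
\text{every partition of $Q$ into $|J|+1$ bundles has a bundle that $i$ values at most $u$.}
\end{equation}

For the first claim, we build an allocation $\Z$ that is EFX for $i$ and has $v_i(Z_i)=u$. Put $Z_j=X_j$ for $j\notin J\cup\{i\}$, and divide $Q$ greedily as follows. Start with $L=Q\setminus X_i$. For each $j\in J$ in turn, let $Z_j$ be an inclusion-minimal subset of $L$ with $v_i(Z_j)>u$, or all of $L$ if there is no such subset, and remove $Z_j$ from $L$. Finally, put $Z_i=X_i\cup L$.

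If the final $L$ is empty, then $v_i(Z_i)=u$. Otherwise $v_i(Z_j)>u$ for all $j\in J$, so \eqref{eq:key} forces $v_i(Z_i)\le u$, and equality holds because $X_i\subseteq Z_i$. Moreover, for every $j\neq i$, agent $i$ values each proper subset of $Z_j$ at most $u$. This holds by construction if $j\in J$, and because $\X$ is EFX if $j\notin J$. Thus $\Z$ is EFX for $i$, and $\MXS_i\le u$.
\end{proof}

\section{Analysis of Phase 2}

This is the standard completion step \citep{LMMS04,BBKN18,F25}.

\begin{lemma}\label{lem:complete}
If Phase 2 starts from a partial EFX allocation in which no single unallocated good is envied, then it ends with an EFL allocation that dominates it.
\end{lemma}

\begin{proof}
If every bundle is envied, then repeatedly passing from an agent to someone who envies her bundle reveals an envy cycle. A rotation strictly raises some values, and no step of the phase lowers any. So the phase terminates, its output dominates its input, and a set that is not envied never becomes envied.

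We claim that, at all times, every bundle $T$ with $|T|\ge2$ has a good $g$ such that neither $T\setminus\{g\}$ nor $\{g\}$ is envied. Initially any $g\in T$ works, since both sets are proper subsets of $T$. Rotations only permute the bundles. When a good $g$ is added to a bundle, neither that bundle nor $\{g\}$ is envied, so $g$ works for the enlarged bundle. The final allocation is therefore EFL.
\end{proof}

\section{Implications of the Proof}\label{sec:implications}

The proof of Theorem~\ref{thm:main} is now complete. We record three by-products.

\begin{corollary}\label{cor:pareto}
For monotone, restricted MMS-feasible valuations, a partial EFX allocation that no partial EFX allocation strictly dominates is MXS.
\end{corollary}

\begin{proof}
Every call to $\Release$ on it fails by Lemma~\ref{lem:success}, so Lemma~\ref{lem:failure} applies to every agent.
\end{proof}

\begin{corollary}
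For additive valuations, some allocation that is both MXS and EFL has Nash welfare $\bigl(\prod_i v_i(X_i)\bigr)^{1/n}$ at least half of the maximum over all allocations.
\end{corollary}

\begin{proof}
\citet{CGH19} proved that every additive instance has a partial EFX allocation whose Nash welfare is at least half of this maximum. Start Algorithm~\ref{alg:main} from it.
\end{proof}

\begin{corollary}
For monotone, restricted MMS-feasible valuations with values in $\{0,1,\dots,U\}$, an allocation that is both MXS and EFL can be computed with value queries in time polynomial in $n$, $m$, and $U$.
\end{corollary}

\begin{proof}
The sum of the agents' values is an integer between $0$ and $nU$. Hence there are at most $nU$ successful calls, at most $n(nU+1)$ calls in all, at most $nU$ swaps per call, and at most $nU$ rotations. To find a minimal envied subset of $P$, scan its goods once and drop each good whose removal leaves an envied set. The result is minimal by monotonicity.
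\end{proof}

\section{An Observation Regarding Valuations}\label{sec:valuations}

Restricted MMS-feasibility entered the proof only through \eqref{eq:key}. It cannot simply be omitted.

\begin{observation}
Corollary~\ref{cor:pareto} fails for general monotone valuations, already with three agents.
\end{observation}

\begin{proof}
Take seven goods $a,b,c,d,e,f,g$, and write sets as words. Let $v_1(S)$ be $0$ if $S\subseteq bcd$ or $S\subseteq ag$, be $1$ if $S$ is one of $e,f,ab,bg$, and be $2$ otherwise. Let $v_2(S)$ be $2$ if $ag\subseteq S$, be $1$ if $cd\subseteq S$ but $ag\not\subseteq S$, and be $0$ otherwise. Let $v_3(S)$ be $1$ if $ef\subseteq S$ and $0$ otherwise. These valuations are monotone. The partial allocation $\X=(ab,cd,ef)$ gives everyone value $1$, and it is EFX because no single good is worth more than $1$.

Let $\Y$ be a partial EFX allocation that dominates $\X$. Then $ef\subseteq Y_3$ and $v_3(Y_3)=1$, so $Y_1$ contains $a$ or $g$. Hence $v_2(Y_2)=1$ and $cd\subseteq Y_2$, which leaves $Y_1\subseteq abg$. Agent 1 improves only if $Y_1=abg$, but then agent 2 envies its proper subset $ag$. So the domination is not strict.

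It remains to show that $\MXS_1=2$. Let $\Z$ be an allocation that is EFX for agent 1. If $v_1(Z_1)=0$, then the other two bundles must be the singletons $e$ and $f$, so $Z_1=abcdg$ has value $2$, a contradiction. If $v_1(Z_1)=1$, then any other bundle with at least three goods contains no pair of value $2$, so it is $bcd$ or $abg$. Both contain $b$. Thus $\Z$ covers at most $2+2+2$ goods if $Z_1$ is $ab$ or $bg$, and at most $1+3+2$ goods if $Z_1$ is $e$ or $f$. This is again a contradiction.
\end{proof}

\end{document}
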